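\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}

\title{Incentive Design Against Unknown Opponents:\\ Near-Optimal Prize Sharing in Tullock Contests\\ with Three or More Subordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinator divides her winnings from a Tullock contest among subordinates who bid against outside opponents. We solve her design problem over all nonnegative, budget-balanced sharing rules that depend on the subordinates' bids. The players have linear costs and know the parameters of the game. The coordinator knows only a bounded positive range for her subordinates' costs and a bound on the number of opponents. For three or more subordinates and any $\varepsilon>0$, we give an explicit rule under which a mixed Nash equilibrium exists, and every equilibrium yields a winning probability within $\varepsilon$ of the best that a fully informed coordinator could obtain. When several coordinators compete, the same rule lets the team with the strictly lowest cost win with probability close to one, whatever rules the others use. Two converses hold for wide cost ranges. With two subordinates, no rule guarantees $9/10$ of the optimum. If a pure equilibrium must exist, the best guaranteed fraction against at most $m$ opponents tends to $1/(m+1)$ as the range widens, and proportional sharing already attains this fraction.
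\end{abstract}

\section{Introduction}

An organization that competes for a prize usually does so through agents who pay for their own effort. It cannot command that effort, but it can decide how the winnings will be divided. D\'iaz-Garc\'ia, Paarporn and Marden~\cite{source} model this as a Tullock contest~\cite{tullock} in which a coordinator redistributes her profit among subordinate players, while the other players remain outside her influence. They define a general class of redistribution mechanisms and optimize within one family, in which each subordinate is assigned a valuation of the prize. Their optimal valuations depend on all the costs and on the strength of the opponents. They leave uncertain parameters and multiple coordinators to future work.

In this work, we return to the general class and ask two questions. What is the highest winning probability that any mechanism can induce? How much of it remains available to a coordinator who knows neither her subordinates' costs nor her opponents? The opponents make the second question difficult. The amount to be shared depends on the team's own effort, through a function that the coordinator does not know and that the opponents determine in equilibrium.

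Several lines of research are related. Work on group contests optimizes parametric sharing rules, such as mixtures of equal and proportional sharing~\cite{nitzan,nitzanueda}. For a \emph{fixed} prize, an informed designer can extract the full value of the strongest contestant~\cite{nti,franke,kawamori}, and Kawamori~\cite{kawamori} shows that an uninformed designer cannot do so exactly in pure equilibrium. In utility design, requiring pure equilibria is known to restrict sharing rules severely~\cite{gmw}. Anagnostides et al.~\cite{compensation} study cost-oblivious payments from a fixed budget with binary participation, and prove that the optimal price of anarchy of deterministic rules in large markets is $2$. In implementation theory, lotteries remove the monotonicity obstruction of Maskin~\cite{maskin} at an arbitrarily small loss~\cite{matsushima,abreusen}. In that theory the designer collects messages and then selects the outcome. Our coordinator receives no messages and runs no lottery, and the subordinates choose the costly bids themselves.

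Our main contribution is the \emph{ratchet mechanism}, in which each subordinate sets a quota for a teammate. With three or more subordinates whose costs lie in a known bounded range, every mixed Nash equilibrium of this mechanism comes as close as desired to the full-information optimum (Theorem~\ref{thm:main}). The underlying estimate holds for any revenue function with diminishing average returns. It therefore also applies against rival coordinators, and it determines the outcome of their competition when one team has strictly the lowest cost (Theorem~\ref{thm:many}). We then show that the guarantee needs both a third subordinate (Theorem~\ref{thm:two}) and mixed strategies (Theorem~\ref{thm:pure}). For pure equilibria we find the optimal worst-case guarantee in the limit of wide cost ranges, and it is that of proportional sharing. The ratchet mechanism relies on very precise observation of bids, so the results describe the limits of incentive design and are not offered as a practical scheme.

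\section{Tullock Contest with a Central Coordinator}\label{sec:model}

The players are $\N=\{1,\dots,n\}$. Those in $\K=\{1,\dots,k\}$ are subordinates, and the other $m=n-k\geq1$ are opponents. Player $i$ bids $x_i\geq0$, and we write
\[
X=\sum_{i\in\K}x_i,\qquad Y=\sum_{j\notin\K}x_j,\qquad \alpha=X+Y.
\]
We divide each opponent's utility by his valuation, and each subordinate's utility by the coordinator's valuation. The prize is then worth $1$ to everyone, and $c_i>0$ is the relative per-unit cost of player $i$. Let $c_*=\min_{i\in\K}c_i$.

A \emph{valid mechanism} is a Borel map $s:\R^k_{\geq0}\to\R^k_{\geq0}$ with $\sum_{i\in\K}s_i(x_\K)=1$ for every $x_\K$. This is the class of~\cite{source}, with shares required to be nonnegative. The utilities are
\begin{equation}\label{eq:util}
\begin{aligned}
U_i(x)&=s_i(x_\K)\frac{X}{\alpha}-c_ix_i, && i\in\K,\\
U_j(x)&=\frac{x_j}{\alpha}-c_jx_j, && j\notin\K.
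\end{aligned}
\end{equation}
If nobody bids, the prize is not awarded. \emph{Proportional sharing} is the mechanism $s_i=x_i/X$.

The players know the costs and the mechanism. An \emph{equilibrium} is a Nash equilibrium of~\eqref{eq:util} in independent mixed strategies, with pure equilibria as a special case. The coordinator wants to maximize the winning probability $P=\E[X/\alpha]$. Bidding zero earns a nonnegative utility, so equilibrium utilities are nonnegative and $x_i\leq1/c_i$ almost surely.

\subsection{The Full-Information Benchmark}

With $[t]^+=\max\{0,t\}$, define
\begin{equation}\label{eq:pstar}
P^*=\Big[\,1-\sum_{j\notin\K}\big[1-c_j/c_*\big]^+\Big]^+ .
\end{equation}
Against a single opponent $j$, this is $\min\{1,c_j/c_*\}$. Lemma~\ref{lm:bench} shows that no mechanism exceeds $P^*$, even one tailored to all the parameters.

\begin{lemma}\label{lm:bench}
In every equilibrium of every valid mechanism, the opponents use pure strategies, $A:=\E[1/\alpha]$ is finite, and
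\begin{equation}\label{eq:bench}
P\;\leq\;P^*\;\leq\;P+m\big[1-c_*/A\big]^+ .
\end{equation}
\end{lemma}

The quantity $A$ is the expected return per unit of bid. To reach $P^*$, it is enough to drive this return down to the lowest cost in the team. The cheapest subordinate resists this, because it leaves him no profit.

\begin{remark}\label{rmk:gap}
Designing valuations can fall far short of $P^*$. Take subordinates with costs $(1,\kappa,\kappa)$, where $\kappa\geq1$, and one opponent with cost $1$, so that $P^*=1$. Let $p_i=x_i/\alpha$. Under the design of~\cite{source}, an active subordinate with valuation $v_i$ satisfies $v_i(1-p_i)=c_i\alpha$, and the budget constraint is $\sum_{i\in\K}v_ip_i=P$. The opponent's first-order condition gives $\alpha\geq P$. Hence $\sum_{i\in\K}c_ip_i/(1-p_i)\leq1$, and so $P\leq1/2+1/\kappa$ for all feasible valuations.
\end{remark}

\section{Incentive Design for Unknown Costs and Opponents}\label{sec:design}

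We now suppose that $k\geq3$ and that the coordinator knows a number $\kappa\geq1$ with $c_i\in[1/\kappa,\kappa]$ for all $i\in\K$. The opponents' costs are arbitrary.

\subsection{The Ratchet Mechanism}

Choose an accuracy $\tau$ such that $1/\tau$ is an integer and $1/\tau\geq16k\kappa^2$. Set
\[
\delta=\tau^3,\qquad h=\tau^7,\qquad \eta=\tau^{22},\qquad \lambda=\tau^{62}.
\]
We have not optimized these exponents. Define a ramp and a triangle wave,
\[
\psi(t)=\min\{1,[t]^+\},\qquad r(t)=2\kappa\,\mathrm{dist}(t/\lambda,\mathbb Z).
\]
The wave has period $\lambda$ and range $[0,\kappa]$. A subordinate can therefore set $r(x_i)$ to any value by raising his bid by at most $\lambda$.

Arrange the subordinates in a cycle, with indices taken modulo $k$. We read $r(x_{i+1})$ as a quota that subordinate $i+1$ sets for subordinate $i$. The fraction of his share that $i$ forfeits is
\begin{equation}\label{eq:d}
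d_i=\psi\Big(\frac{x_{i+1}}{h}-1\Big)\,\psi\Big(2+\frac{r(x_{i+1})-x_i}{\eta}\Big).
\end{equation}
His score for the quota that he sets for $i-1$ is
\begin{equation}\label{eq:b}
b_i=\frac14+\frac12\psi\Big(\frac{x_i}{h}-2\Big)+\frac{\eta\, r(x_i)-[r(x_i)-x_{i-1}]^+}{4\kappa}.
\end{equation}
Both lie in $[0,1]$. For $X>0$, the \emph{ratchet mechanism} is
\begin{equation}\label{eq:s}
s_i=(1-\delta)\frac{(1-d_i)x_i+d_{i-2}x_{i-2}}{X}+\frac{\delta}{k}(1+b_i-b_{i-1}),
\end{equation}
and $s_i=1/k$ when $X=0$. The shares are nonnegative and sum to one at every profile. They are continuous away from the origin and depend on no parameters other than $k$, $\kappa$ and $\tau$.

\begin{theorem}\label{thm:main}
Let $k\geq3$ and $c_i\in[1/\kappa,\kappa]$ for all $i\in\K$. For any number $m\geq1$ of opponents with any positive costs, the ratchet mechanism has an equilibrium, and every equilibrium satisfies
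\[
P\;\geq\;P^*-\sqrt{3m\kappa\tau}.
\]
\end{theorem}

Together with Lemma~\ref{lm:bench}, this identifies $P^*$ as the supremum of the design problem over all valid mechanisms when $k\geq3$. It also shows that, within a known range, learning the parameters would gain the coordinator essentially nothing.

The mechanism works as follows. A subordinate keeps his proportional share only if he exceeds his quota by a small margin. The score leads his neighbor to place the quota at a very low quantile of his bid distribution. The quota is thus low enough to be exceeded almost always, so little is forfeited. Yet it is too high for the lowest bid that he ever makes. That bid earns almost nothing, and since it is a best response, none of his bids earns more. On the other hand, a slightly increased bid is almost always paid in full. It would be profitable if the return per unit of bid exceeded his cost, so the return must fall to that cost. The ramps in $x_i/h$ switch a quota off when its setter is nearly idle, and reward him for being active.

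The ingredients have classical sources. Passing transfers around a cycle follows Walker~\cite{walker}, and paying forfeits to a third party follows Holmstr\"om~\cite{holmstrom} and is also used in~\cite{kawamori}. The last term of~\eqref{eq:b} is the standard quantile score~\cite{thomson}. Reading a player's payoff off the bottom of his support comes from the all-pay auction~\cite{baye}, and the name refers to the ratchet principle of Weitzman~\cite{weitzman}.

The argument does not use the Tullock form. Call $F:\R_{\geq0}\to[0,1]$ a \emph{revenue function} if $F(0)=0$, $F$ is nondecreasing, and the average return $a(t)=F(t)/t$ is nonincreasing on $t>0$. Every nondecreasing concave $F$ with values in $[0,1]$ and $F(0)=0$ qualifies.

\begin{lemma}\label{lm:key}
Let $k\geq3$, let $c_i\in[1/\kappa,\kappa]$ for all $i\in\K$, and let $F$ be any revenue function. Under the ratchet mechanism, every mixed Nash equilibrium of the game among the subordinates with utilities $s_iF(X)-c_ix_i$ satisfies
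\[
\E\big[a(X+\tau)\big]\leq c_*+\tau .
\]
\end{lemma}

\subsection{Competition Among Several Coordinators}

Suppose now that the players are partitioned into two or more teams. Each team has a coordinator who divides its winnings by a valid mechanism, and costs are relative to that coordinator's valuation. An individual opponent is a team of one. We keep the symbols $\K$, $X$, $P$ and $c_*$ for one distinguished team, and $Y$ is the total bid of all other players, which may now be random.

\begin{theorem}\label{thm:many}
Suppose that team $\K$ has $k\geq3$ members with costs in $[1/\kappa,\kappa]$ and uses the ratchet mechanism. Suppose that every player outside $\K$ has cost at least $c_*+\Delta$, where $2\tau\leq\Delta\leq\kappa$. Then, whatever valid mechanisms the other teams use, every equilibrium satisfies
\[
P\geq1-8\kappa^2\tau/\Delta .
\]
An equilibrium exists if each other team is a single player or uses a ratchet mechanism.
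\end{theorem}

Let $\varepsilon=8\kappa^2\tau/\Delta$. Once team $\K$ adopts the ratchet mechanism, it wins with probability at least $1-\varepsilon$, and no rival can obtain more than $\varepsilon$. No coordinator can then gain more than $\varepsilon$ in winning probability by changing her mechanism, whichever equilibria are played before and after the change. Design thus turns the lottery into a contest that the team with the cheapest member nearly always wins.

\section{Limits of Incentive Design}\label{sec:limits}

We return to individual opponents. The results of this section apply to all valid mechanisms, with no continuity, monotonicity or symmetry assumed.

\subsection{Teams with Two Subordinates}

With two subordinates, whatever is withheld from one must go to the other. This prevents a guarantee like that of Theorem~\ref{thm:main}, even if the coordinator may select the equilibrium.

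\begin{theorem}\label{thm:two}
Let $k=2$ and $m=1$. Consider the two contests with costs $(c_1,c_2,c_3)=(1,20,1)$ and $(\tfrac12,20,\tfrac12)$, both of which have $P^*=1$. No valid mechanism has an equilibrium with $P\geq9/10$ in both contests.
\end{theorem}

\subsection{Mechanisms with Pure Equilibria}

Let $\C(\kappa,m)$ be the class of contests with $k$ subordinates, at most $m$ opponents, all costs in $[1/\kappa,\kappa]$, and $P^*\geq\kappa^{-2}$. The last condition is automatic for a single opponent. For $k\geq3$, Theorem~\ref{thm:main} guarantees a fraction of $P^*$ arbitrarily close to $1$ throughout this class.

We say that a mechanism \emph{guarantees $g$ in pure strategies} if every contest in $\C(\kappa,m)$ has a pure equilibrium and every such equilibrium has $P\geq gP^*$.

\begin{theorem}\label{thm:pure}
Let $k\geq2$ and $\kappa\geq(m+1)^2$. Proportional sharing guarantees $1/(m+1)$ in pure strategies. If any valid mechanism guarantees $g$ in pure strategies, then
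\[
g\leq\frac1{m+1}+\frac2{\sqrt\kappa}.
\]
\end{theorem}

Against one opponent and for $k\geq3$, the best guarantee over wide cost ranges is therefore one half with pure equilibria and one with mixed equilibria. The reason is that, at a pure equilibrium, no mechanism can tell a cheap team facing heavy opposition from a costlier team facing light opposition. Lemma~\ref{lm:transport} makes this precise. It is an instance of Maskin's monotonicity argument~\cite{maskin}. A fixed-budget lower bound in~\cite{compensation} also reuses one equilibrium under two cost vectors, but there the function that values the agents' actions is known.

\begin{lemma}\label{lm:transport}
Fix a valid mechanism and a pure equilibrium with $0<P<1$. Let $s_i$ be the equilibrium shares and $\rho_i=c_i\alpha$. Take any $Q<1$ with $P\leq Q\leq\min_{i\in\K}\rho_i$, and set
\[
\tilde\alpha=\frac XQ,\qquad \tilde c_i=\frac{\rho_i-s_i(Q-P)}{\tilde\alpha}.
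\]
Then the same bids $x_\K$ are mutual best responses for subordinates with costs $\tilde c_i$ when the opponents bid $\tilde\alpha-X$ in total. The team then wins with probability $Q$.
\end{lemma}

\section{Conclusion}

We have determined the value of the coordinator's design problem for teams of three or more, and shown that she can approach it knowing only a range for her team's costs and a bound on the number of opponents. For wide ranges this fails with two subordinates, and it fails if pure equilibria are required. Our positive results assume linear costs, complete information among the players and exact observation of bids. They do not show that a learning process reaches an equilibrium. Natural next questions are how much bid precision is really needed, what the exact guarantee is for two subordinates, and what happens when the cheapest members of rival teams are tied.

\appendix

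\subsection{Proof of Lemma~\ref{lm:bench}}

If all players other than opponent $j$ bid zero almost surely, then $j$ has no best response. Otherwise his expected utility is strictly concave in his own bid. So in equilibrium each $x_j$, $j\notin\K$, is a constant. If $x_j=0$, then $\E[1/(t+\alpha)]\leq c_j$ for all $t>0$, and monotone convergence gives $A\leq c_j$. If $x_j>0$, then $\alpha\geq x_j$. In either case $A<\infty$ and $\alpha>0$ almost surely, so
\begin{equation}\label{eq:YA}
1-P=YA .
\end{equation}
The subordinates' utilities are nonnegative, so $P\geq c_*\E X$.

If $Y=0$, then $P=1$, and $1\geq c_*\E X\geq c_*/A$ by Jensen's inequality. Hence $c_j\geq A\geq c_*$ for every opponent and $P^*=1$, which gives~\eqref{eq:bench}.

Now let $Y>0$. Put $B=\E[1/\alpha^2]\geq A^2$ and $p_j=x_jA$, so that $\sum_{j\notin\K}p_j=1-P$. The first-order conditions are
\begin{equation}\label{eq:foc}
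A-x_jB\leq c_j,\quad\text{with equality if }x_j>0 .
\end{equation}
They give
\[
p_j=\frac{A^2}{B}\Big[1-\frac{c_j}{A}\Big]^+\leq\Big[1-\frac{c_j}{c_*}\Big]^++\Big[1-\frac{c_*}{A}\Big]^+,
\]
where we used $[1-uv]^+\leq[1-u]^++[1-v]^+$ for $u,v\geq0$. Summing over $j$ proves the second inequality in~\eqref{eq:bench}.

For the first inequality we may assume $P>0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
P^2\leq\E[X]\,\E[X/\alpha^2].
\end{equation}
Since $\E[X/\alpha^2]=A-YB$ and $\E X\leq P/c_*$, we get $A-YB\geq c_*P=c_*(1-YA)$. Also $A-YB\leq A-YA^2=AP$, so $A\geq c_*$. The affine function $t\mapsto A-tB-c_*(1-tA)$ is therefore nonnegative at $0$ and at $Y$, and hence at $x_j$. By~\eqref{eq:foc}, $c_j\geq c_*(1-p_j)$, so $p_j\geq[1-c_j/c_*]^+$. Summing over $j$ gives $P\leq P^*$.

\subsection{Proof of Lemma~\ref{lm:key}}

If $a(\tau)\leq c_*$, the claim is immediate. Otherwise $a(h)\geq a(\tau)>1/\kappa$, so we may assume
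\begin{equation}\label{eq:Fh}
F(h)\geq h/\kappa .
\end{equation}
The two monotonicity conditions imply that $F$ is continuous on $(0,\infty)$. Fix an equilibrium and let $u_i^*$ be its expected utilities. Almost surely, each bid is a best response and is at most $\kappa$. Write $X_{-i}=X-x_i$.

The utility of $i$ is $O_i+T_i+S_i-c_ix_i$, where
\begin{align*}
O_i&=(1-\delta)(1-d_i)\,x_i\,a(X),\\
T_i&=(1-\delta)\,d_{i-2}\,x_{i-2}\,a(X),\\
S_i&=(\delta/k)(1+b_i-b_{i-1})\,F(X).
\end{align*}
All three vanish when $X=0$. We have $O_i,T_i\in[0,1]$ and $S_i\in[0,\delta]$.

Because $k\geq3$, neither $d_{i-2}$ nor $b_{i-1}$ depends on $x_i$. The quota $r(x_i)$ thus affects the utility of $i$ only through $b_i$. Let $u_i(z,q)$ be his expected utility when he bids $z$ and $r(z)$ is replaced in $b_i$ by a free variable $q\in[0,\kappa]$.

Suppose that $i$ raises his bid by $t$ with $q$ fixed. Then $O_i$ does not decrease, because $1-d_i$ and $x_ia(X)=(x_i/X)F(X)$ are nondecreasing in $x_i$. The same is true of $S_i$. Next, $T_i>0$ requires $x_{i-1}>h$, and $a(X+t)\geq a(X)(1-t/X)$. So $T_i$ falls by at most $t/h$. The cost rises by at most $\kappa t\leq t/h$. Therefore
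\begin{equation}\label{eq:lip}
u_i(z+t,q)\geq u_i(z,q)-2t/h .
\end{equation}
Since $r$ takes every value in $[0,\kappa]$ on $[z,z+\lambda]$, it follows that
\begin{equation}\label{eq:free}
u_i(z,q)\leq u_i^*+2\lambda/h\quad\text{for all }z\text{ and }q .
\end{equation}
Also, $\eta$ and $h$ are integer multiples of $\lambda$, so raising a bid by $3\eta$ or $3h$ does not change the quota that it sets.

\textbf{Step 1: Quotas are low quantiles.} Let $\ell_i$ be the least point in the support of $x_i$, and put $\nu=2\kappa\eta/h$. We claim that if $z>h$ is a best response of $i+1$ and $q=r(z)$, then
\begin{equation}\label{eq:quant}
q\geq\ell_i-\eta\qquad\text{and}\qquad\Pr(x_i\leq q-\eta)\leq\nu .
\end{equation}
Fix $x_{i+1}=z$. By~\eqref{eq:Fh}, $h/\kappa\leq F(X)\leq1$. For every $q'\in[0,\kappa]$, inequality~\eqref{eq:free} for player $i+1$ gives
\[
\E\Big[F(X)\big(\eta(q'-q)+[q-x_i]^+-[q'-x_i]^+\big)\Big]\leq\Lambda,
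\]
where
\[
\Lambda=\frac{8k\kappa\lambda}{h\delta}=8k\kappa\tau^{52}<\frac{\tau^{51}}{\kappa}=\frac{\eta^2h}{\kappa}.
\]
If $q<\ell_i-\eta$, take $q'=q+\eta$, which is below $\ell_i\leq\kappa$. The left side is then at least $\eta^2h/\kappa$, a contradiction. This proves the first claim.

The second claim is trivial if $q<\eta$. Otherwise take $q'=q-\eta$ to obtain
\[
\frac{\eta h}{\kappa}\Pr(x_i\leq q-\eta)\leq\Lambda+\eta^2\leq2\eta^2,
\]
which proves it.

Define the event
\[
\M_i=\{x_{i+1}>h\ \text{ and }\ x_i\leq r(x_{i+1})-\eta\}.
\]
By~\eqref{eq:quant} and independence, $\Pr(\M_i)\leq\nu$. Outside $\M_i$, raising $x_i$ by at least $3\eta$ makes $d_i=0$.

\textbf{Step 2: Forfeits are small.} Let $i$ add $3\eta$ to his equilibrium bid. Outside $\M_i$, this increases $O_i$ by at least $(1-\delta)d_ix_ia(X)=T_{i+2}$. On $\M_i$ it does not decrease $O_i$. As in the proof of~\eqref{eq:lip}, his other terms lose at most $6\eta/h$ in total. The deviation is not profitable, so
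\[
\E T_{i+2}\leq\nu+6\eta/h\leq8\kappa\eta/h .
\]
This holds for every $i$. It also extends to deviations by the recipient. If $d_{i-2}>0$, then $X_{-i}>h$, and for every $z\geq0$,
\[
a(z+X_{-i})\leq\frac{F(X)}{X_{-i}}=a(X)\Big(1+\frac{x_i}{X_{-i}}\Big)\leq\frac{2\kappa}{h}\,a(X).
\]
Hence, whatever bid $z$ subordinate $i$ makes,
\begin{equation}\label{eq:T}
\E\,T_i(z,x_{-i})\leq16\kappa^2\eta/h^2\leq h .
\end{equation}

\textbf{Step 3: Profits are small.} We show that $u_i^*\leq3\delta$ for every $i$.

Suppose first that $x_{i+1}\geq2h$ almost surely. The expected utility of $i$ is then continuous in his bid, so $\ell_i$ is a best response. At that bid, the first part of~\eqref{eq:quant} gives $d_i=1$ almost surely, so $O_i=0$. By~\eqref{eq:T}, $u_i^*\leq h+\delta$.

Otherwise $i+1$ has a best response below $2h$. Raising it by $3h$ increases $b_{i+1}$ by $1/2$, and so increases $S_{i+1}$ by at least $\frac{\delta}{2k}F(X_{-(i+1)})$. It does not decrease $O_{i+1}$. It reduces $\E T_{i+1}$ by at most $h$, by~\eqref{eq:T}, and it costs at most $3\kappa h$. The deviation is not profitable, so
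\[
\E F(X_{-(i+1)})\leq8k\kappa h/\delta\leq\delta .
\]
Since $O_i\leq x_ia(X)\leq F(X_{-(i+1)})$, we get $u_i^*\leq\delta+h+\delta\leq3\delta$.

\textbf{Step 4: The average return is low.} Choose $i$ with $c_i=c_*$. For $z\geq0$, put
\begin{align*}
G(z)&=\E\,a(z+\tau+X_{-i}),\\
\pi(z)&=\Pr\big(x_{i+1}>h,\ z\leq r(x_{i+1})-\eta\big).
\end{align*}
As $\tau\geq3\eta$, the bid $z+\tau$ suffers a forfeit with probability at most $\pi(z)$. Also $(z+\tau)\,a(z+\tau+X_{-i})\leq1$. This bid therefore earns at least
\[
(z+\tau)\big(G(z)-c_*\big)-\delta-\pi(z).
\]
By Step 3, $G(z)\leq c_*+(4\delta+\pi(z))/\tau$. Now average over the equilibrium distribution of $x_i$. Since $\E\pi(x_i)=\Pr(\M_i)\leq\nu\leq\delta$,
\[
\E\,a(X+\tau)\leq c_*+5\delta/\tau\leq c_*+\tau .
\]

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:many}}

\textbf{Existence.} Suppose that every team is a single player or uses a ratchet mechanism. Each utility then has the form $g_i(x)/\alpha-c_ix_i$, where the $g_i$ are continuous and nonnegative and sum to $\alpha$. Moreover, $g_i\geq\frac34\alpha$ when $i$ is the only positive bidder, since in that case he forfeits nothing. The only discontinuity is at the origin, and we treat it by a standard limiting argument (compare~\cite{reny}).

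Restrict bids to $[0,M]$ with $M=\max_i1/c_i$, and replace the denominator $\alpha$ by $\alpha+\zeta$ with $\zeta>0$. A game with compact metric strategy sets and continuous utilities has a mixed equilibrium~\cite{glicksberg}. Along a sequence $\zeta\downarrow0$, these equilibria converge weakly to a product measure $\mu$, and their utilities converge to numbers $V_i\geq0$.

For fixed $z\in(0,M]$, the perturbed utility of bidding $z$ converges uniformly to the continuous function $U_i(z,\cdot)$. Hence $V_i\geq U_i(z,\mu_{-i})$. Letting $z\downarrow0$ gives
\[
V_i\geq U_i(0,\mu_{-i})+\tfrac34\mu_{-i}(\{0\}).
\]
Integrating these bounds against $\mu_i$ yields $V_i\geq U_i(\mu)+\frac34\omega$, where $\omega=\mu(\{0\})$. On the other hand,
\[
\sum_iV_i\leq1-\sum_ic_i\E_\mu x_i=\sum_iU_i(\mu)+\omega .
\]
Since $n\geq2$, this forces $\omega=0$ and $V_i=U_i(\mu)$ for all $i$. Bids above $M$ earn negative utility, so $\mu$ is an equilibrium.

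\textbf{A common estimate.} In any equilibrium, $Y$ is bounded and independent of $x_\K$. The subordinates face the revenue function $F(t)=\E[t/(t+Y)]$, with $F(0)=0$ and $a(t)=\E[1/(t+Y)]$. Lemma~\ref{lm:key} gives $\E[1/(\alpha+\tau)]\leq c_*+\tau$. For fixed $X$, the quantity $Y+\tau$ increases in $Y$ and $1/(\alpha+\tau)$ decreases in $Y$, so their covariance is nonpositive. Hence
\begin{equation}\label{eq:common}
1-P\leq\E\Big[\frac{Y+\tau}{\alpha+\tau}\Big]\leq(\E Y+\tau)(c_*+\tau).
\end{equation}

\textbf{The bound in Theorem~\ref{thm:main}.} Here $Y$ is constant, by Lemma~\ref{lm:bench}. If $A\leq c_*$, then~\eqref{eq:bench} gives $P=P^*$. Otherwise~\eqref{eq:YA} gives $Y\leq1/A<\kappa$, and with~\eqref{eq:common},
\begin{align*}
(1-P)(1-c_*/A)&=1-P-c_*Y\\
&\leq\tau(Y+c_*+\tau)\leq3\kappa\tau .
\end{align*}
The nonnegative number $P^*-P$ is at most $1-P$, and by~\eqref{eq:bench} it is at most $m(1-c_*/A)$. Multiplying these bounds gives $(P^*-P)^2\leq3m\kappa\tau$.

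\textbf{The bound in Theorem~\ref{thm:many}.} The players outside $\K$ have nonnegative utilities and together receive at most $1-P$. So $(c_*+\Delta)\E Y\leq1-P$. Substituting in~\eqref{eq:common} and rearranging,
\[
1-P\leq\frac{\tau(c_*+\tau)(c_*+\Delta)}{\Delta-\tau}\leq\frac{8\kappa^2\tau}{\Delta}.
\]

\subsection{Proof of Theorem~\ref{thm:two}}

Let $\varepsilon=1/10$, and suppose that both contests have an equilibrium with $P\geq1-\varepsilon$. Consider either one, write $c=c_1=c_3$, and let $u_1,u_2\geq0$ be the subordinates' expected utilities. The opponent's optimality conditions, derived in the proof of Lemma~\ref{lm:bench}, give $\E[X/\alpha^2]\leq c$, and also $A\geq c$ if $Y>0$. By~\eqref{eq:YA}, $Y\leq\varepsilon/c\leq2\varepsilon$. By~\eqref{eq:cs}, $c\,\E X\geq P^2$. Therefore
\begin{equation}\label{eq:slack}
u_1+u_2+(20-c)\,\E x_2=P-c\,\E X\leq P(1-P)\leq\varepsilon .
\end{equation}

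From now on, plain symbols refer to the first contest and tildes to the second. In both contests the team's revenue from a total bid $t$ is at least $F_0(t)=t/(t+2\varepsilon)$.

Subordinate 2 in the first contest could use his strategy from the second. Subordinate 1 in the second contest could use his strategy from the first. Both deviations produce the same random profile $(x_1,\tilde x_2)$, at which the two shares sum to one. Adding the two equilibrium conditions gives
\begin{equation}\label{eq:cross}
u_2+\tilde u_1+20\,\E\tilde x_2\geq\E F_0(x_1)-\tfrac12\E x_1 .
\end{equation}
By~\eqref{eq:slack}, the left side is at most $\varepsilon+\frac{20}{19.5}\varepsilon<0.21$.

For the right side, $F_0$ has slope at most $1/(2\varepsilon)$, so
\[
F_0(x_1)\geq\frac{X}{\alpha+2\varepsilon}-\frac{x_2}{2\varepsilon}\geq\frac X\alpha-\frac{2\varepsilon X}{\alpha^2}-\frac{x_2}{2\varepsilon}.
\]
We have $\E[X/\alpha^2]\leq1$, and~\eqref{eq:slack} gives $\E x_2\leq\varepsilon/19$ and $\E x_1\leq P$. The right side of~\eqref{eq:cross} is thus at least $P/2-2\varepsilon-1/38>0.22$. This is a contradiction.

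\subsection{Proof of Lemma~\ref{lm:transport}}

Consider a deviation by subordinate $i$ that changes the team's total to $X(1+t)$, where $t\geq-1$, and gives him the share $\sigma$. The value of $\sigma$ depends only on the mechanism and the team's bids. Since $c_iX=\rho_iP$, the deviation is unprofitable exactly when
\[
\sigma\,\frac{P(1+t)}{1+Pt}\leq s_iP+\rho_iPt,
\]
that is, when
\begin{equation}\label{eq:quad}
\sigma(1+t)\leq s_i+(\rho_i+s_iP)\,t+\rho_iP\,t^2 .
\end{equation}
In the new situation the same test applies with $(\rho_i,P)$ replaced by $(\tilde\rho_i,Q)$, where $\tilde\rho_i=\rho_i-s_i(Q-P)$. The coefficient of $t$ is unchanged. The coefficient of $t^2$ increases by
\[
\tilde\rho_iQ-\rho_iP=(Q-P)(\rho_i-s_iQ)\geq0 .
\]
So every deviation remains unprofitable. Finally,
\begin{equation}\label{eq:rholow}
\tilde\rho_i\geq Q(1-s_i)+s_iP\geq P,
\end{equation}
so the new costs are positive.

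\subsection{Proof of Theorem~\ref{thm:pure}}

\textbf{Proportional sharing.} The game is an ordinary Tullock contest. It has a pure equilibrium, and in it $x_i/\alpha=[1-c_i\alpha]^+$ for all $i$~\cite[Lemma~1]{source}. Thus $P\geq[1-c_*\alpha]^+=[1-c_*/A]^+$, and~\eqref{eq:bench} gives $P^*\leq(m+1)P$.

\textbf{The upper bound.} Put $\theta=1/\sqrt\kappa$ and $Q=1/(m+1)+2\theta$. Suppose that a mechanism guarantees some $g>Q$. By Lemma~\ref{lm:bench}, $g\leq1$, so $Q<1$.

Consider the contest in which $c_1=1$, the other subordinates have cost $1/\theta$, and a single opponent has cost $\theta$. It belongs to $\C(\kappa,m)$ and has $P^*=\theta$. Take a pure equilibrium, so that $g\theta\leq P\leq\theta$. The opponent is active, and~\eqref{eq:foc} gives $P=\theta\alpha$. Hence
\[
Q<\alpha\leq1,\qquad X=\theta\alpha^2 .
\]
Since $P<Q<\alpha=\min_{i\in\K}\rho_i$, Lemma~\ref{lm:transport} applies.

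Form a second contest with the subordinate costs $\tilde c_i$ of that lemma, and with $m$ opponents of common cost
\[
\tilde c=\frac{1-(1-Q)/m}{\tilde\alpha}.
\]
If each opponent bids $(1-Q)\tilde\alpha/m$, then~\eqref{eq:foc} holds with equality, and by concavity these bids are best responses. The second contest therefore has a pure equilibrium with winning probability $Q$.

We next show that its benchmark is $1$. In the first contest, utilities are nonnegative, so $s_1P\geq x_1$ and $(X-x_1)/\theta\leq P$. Hence $s_1\geq X/P-\theta=\alpha-\theta$, and
\begin{align*}
\tilde c_1\tilde\alpha&\leq\alpha-(\alpha-\theta)(Q-P)\\
&\leq\alpha(1-Q+P)+\theta\\
&\leq1-Q+2\theta\;\leq\;1-(1-Q)/m .
\end{align*}
The last step uses $(m+1)Q\geq1+2m\theta$. So $\tilde c_1\leq\tilde c$, and~\eqref{eq:pstar} equals $1$.

It remains to check that the new costs lie in $[1/\kappa,\kappa]$. We have $\tilde\alpha=\theta\alpha^2/Q$. Since $\theta<Q<\alpha\leq1$, it follows that $\theta^2\leq\theta\alpha\leq\tilde\alpha\leq1$. For the subordinates, \eqref{eq:rholow} and $\rho_i\leq\alpha/\theta$ give
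\[
Q\leq\frac Q\alpha=\frac{P}{\tilde\alpha}\leq\tilde c_i\leq\frac{\alpha}{\theta\tilde\alpha}\leq\kappa .
\]
For the opponents, $Q\leq\tilde c\leq1/\tilde\alpha\leq\kappa$. Also $Q\geq1/\kappa$. The second contest thus belongs to $\C(\kappa,m)$, has benchmark $1$, and has a pure equilibrium with winning probability $Q<g$. This contradicts the guarantee.

\end{document}
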